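# Dark Current and Crosstalk in the Vector Poisson Channel: How Close to Linear Can the Conditional Mean Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how nearly optimal a linear estimator can be in a vector Poisson channel with a small dark current or a small amount of crosstalk. Either impairment rules out a linear conditional mean. The quantity studied is the smallest gap between the linear and the unrestricted minimum mean squared error, over non-degenerate inputs with given means and variances. There are two main results. The first gives the exact exponent of this gap. A dark current $\lambda$ costs $\exp(-(\kappa+o(1))/\lambda)$, crosstalk of size $\delta$ costs $\exp(-(K+o(1))/\sqrt{\delta})$, and one formula covers all combinations of the two. The constants are explicit and involve the first zero of a Bessel function. The second result, which implies the first, describes how large the convex hull of the support of a prior must be for its conditional mean to be linear up to a given error.

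## I. Introduction

This work considers the estimation of a non-negative random vector $\mathbf X$ from a vector $\mathbf Y$ of Poisson counts with intensities $\mathsf A\mathbf X+\boldsymbol\lambda$. Here $\boldsymbol\lambda$ is the dark current, and the off-diagonal entries of $\mathsf A$ describe crosstalk between detectors. The objective is to find how close to linear $\mathbb E[\mathbf X|\mathbf Y]$ can be made by a suitable choice of the input.

Exact linearity is well understood. It characterizes the gamma prior in scalar Poisson noise [1] and conjugate priors in many exponential families [2]. Dytso and Poor [3, Thm. 11] showed that it is impossible with a positive dark current. In the vector case, Dytso, Fauß and Poor [4, Thm. 1 and Cor. 1] showed that a non-degenerate intensity vector with a linear conditional mean must have a product gamma distribution. That distribution fills the whole orthant, whereas $\mathsf A\mathbf X+\boldsymbol\lambda$ lies in a shifted cone. Crosstalk is therefore an obstruction of the same kind as dark current.

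These results do not measure the obstruction. The two estimators are compared numerically in [4] for an exponential input, but we know of no result on the best input, even in the scalar case. We show that the best input achieves a gap smaller than every power of the impairment, and we find the exact exponent. As a consequence, the stability bound stated in [4, Thm. 2], which would imply a polynomial lower bound on the gap, cannot hold (Section VI-D).

The closest work in technique concerns the approximation of mixtures. Polyanskiy and Wu [5] use Gauss–Hermite quadrature to approximate the Laplace transform of a Gaussian law under an amplitude constraint, and they find the order of the exponent. Ma, Wu and Yang [6] use moment matching to approximate Gaussian mixtures with a limited number of atoms. The rescaled Laguerre functions used below are those with which Polyanskiy and Wu [7, Sec. 3.2] diagonalize the Poisson–gamma model.

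Two further ingredients give exact constants here. The first is a supremum bound on the unbiased estimators of these Laguerre functions, which makes the converse valid for all priors. The second is a positive cubature formula whose resolution in each coordinate depends on the position in the other coordinates.

Section II describes the model, and Section III states Theorems 1 and 2. They are proved in Sections IV and V. Section VI discusses simpler inputs, peak constraints and general convex constraints.

*Notation.* Vectors are bold and matrices are sans serif. The $i$-th unit vector is $\mathbf e_i$, inequalities between vectors hold entrywise, and $|\mathbf y|=\sum_i y_i$ for $\mathbf y\in\mathbb Z_+^n$. The gamma distribution with rate $\alpha$ and shape $\theta$ is $\mathsf{Gam}(\alpha,\theta)$, and $(\theta)_k=\Gamma(\theta+k)/\Gamma(\theta)$. Linear estimators may include a constant term. The letters $C$ and $c$ denote positive constants that may change from line to line.

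## II. Poisson Noise Model

For a random vector $\mathbf U\in\mathbb R_+^n$, write $\mathbf Y=\mathcal P(\mathbf U)$ if, given $\mathbf U$, the $Y_i$ are independent Poisson variables with means $U_i$. The channel is
$$\mathbf Y=\mathcal P(\mathbf U),\qquad \mathbf U=\mathsf A\mathbf X+\boldsymbol\lambda,\qquad \mathbf X\in\mathbb R^n_+,$$
where $\boldsymbol\lambda\ge\mathbf 0$ and $\mathsf A$ is an $n\times n$ matrix with non-negative entries. We absorb the direct gains into $\mathbf X$, so that $A_{ii}=1$. Let $\delta>0$ be the largest of the numbers $\lambda_i$ and $A_{ij}$, $i\ne j$.

By the orthogonality principle, the excess error of the best linear estimator is
$$\mathsf{gap}(\mathbf X)=\mathsf{lmmse}(\mathbf X|\mathbf Y)-\mathsf{mmse}(\mathbf X|\mathbf Y)=\min_{\mathsf C,\mathbf d}\mathbb E\big\|\mathbb E[\mathbf X|\mathbf Y]-\mathsf C\mathbf Y-\mathbf d\big\|^2 .$$

Fix $\alpha_i,\theta_i>0$. Let $\mathcal X$ be the set of non-negative inputs with
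$$\mathbb E[X_i]=\theta_i/\alpha_i,\qquad \mathrm{Var}(X_i)=\theta_i/\alpha_i^2,$$
whose correlation matrix has all eigenvalues at least $1/2$. Any positive means and variances can be written in this way, and $1/2$ can be replaced by any number in $(0,1)$. We study
$$\Delta(\mathsf A,\boldsymbol\lambda)=\inf_{\mathbf X\in\mathcal X}\mathsf{gap}(\mathbf X).$$

The reference prior is $\mathsf G=\prod_i\mathsf{Gam}(\alpha_i,\theta_i)$. Put $h_i=1/(1+\alpha_i)$. If $\mathbf U\sim\mathsf G$, the conditional mean of $U_i$ and the output distribution are
$$\ell_i(\mathbf y)=h_i(y_i+\theta_i),\qquad q(\mathbf y)=\prod_i\frac{(\theta_i)_{y_i}}{y_i!}(1-h_i)^{\theta_i}h_i^{y_i}.$$
For an arbitrary $\mathbf U\in\mathbb R_+^n$, let $p$ be the distribution of $\mathbf Y=\mathcal P(\mathbf U)$, and define
$$\hat{\mathbf u}(\mathbf y)=\mathbb E[\mathbf U|\mathbf Y=\mathbf y],\qquad N(\mathbf U)=\mathbb E\|\hat{\mathbf u}(\mathbf Y)-\boldsymbol\ell(\mathbf Y)\|^2 .$$
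We use the formula of Robbins [8], in the vector form of [4, Lemma 1]:
$$p(\mathbf y)\,\hat u_i(\mathbf y)=(y_i+1)\,p(\mathbf y+\mathbf e_i).\tag{1}$$

## III. Main Results

This section answers two questions.

1. How fast does $\Delta(\mathsf A,\boldsymbol\lambda)$ vanish with the impairments, and how do the impairments interact?
2. Which intensities must be available to a prior whose conditional mean is nearly linear?

Let $b_i$ be the first positive zero of the Bessel function $J_{\theta_i-1}$. Both answers use the constants
$$\sigma_i=\operatorname{arsinh}\sqrt{\alpha_i},\qquad \beta_i=\sqrt{\alpha_i(1+\alpha_i)},\qquad \kappa_i=\frac{\sigma_i b_i^2}{\beta_i},\qquad \tau_i=\sigma_i\beta_i .$$

### A. The Exact Exponent

Let $\rho_i=\max_{j\neq i}A_{ij}/\tau_j$, with $\rho_1=0$ if $n=1$. Define
$$\Lambda_i=\min_{t\ge0}\Big(t+\frac{\kappa_i}{\lambda_i+\rho_i t}\Big)=\begin{cases}\kappa_i/\lambda_i,&\lambda_i^2\ge\kappa_i\rho_i,\\[2pt] 2\sqrt{\kappa_i/\rho_i}-\lambda_i/\rho_i,&\lambda_i^2<\kappa_i\rho_i,\end{cases}$$
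where $\kappa_i/0=\infty$. Put $\Lambda=\min_i\Lambda_i$.

**Theorem 1.** *Fix $n$ and the parameters $\alpha_i,\theta_i$. As $\delta\to0$, uniformly in $(\mathsf A,\boldsymbol\lambda)$,*
$$\log\frac1{\Delta(\mathsf A,\boldsymbol\lambda)}=(1+o(1))\,\Lambda .$$

Without crosstalk, the exponent is $\min_i\kappa_i/\lambda_i$. Without dark current, it is $\min_{i\ne j}2\sqrt{\kappa_i\tau_j/A_{ij}}$. Crosstalk into detector $i$ has no effect on the exponent until $\rho_i$ exceeds $\lambda_i^2/\kappa_i$. Beyond that point, only the source with the largest $A_{ij}/\tau_j$ matters.

For example, take $\alpha_i=3$ and $\theta_i=1$, the values in the figures of [4]. A dark current $\lambda$ then has exponent about $2.20/\lambda$, and crosstalk $\delta$ has exponent about $6.33/\sqrt\delta$.

### B. The Support of a Nearly Linear Prior

For $\mathbf u\in(0,\infty)^n$, let
$$\underline I(\mathbf u)=\sum_i\tau_iu_i+\max_i\frac{\kappa_i}{u_i},\qquad \overline I(\mathbf u)=\sum_i\tau_iu_i+\sum_i\frac{\kappa_i}{u_i}.$$

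**Theorem 2.** *Let $\eta\in(0,1)$. The following statements hold for all $T\ge T_0$, where $T_0$ can be chosen uniformly for $(\boldsymbol\alpha,\boldsymbol\theta)$ in a compact subset of $(0,\infty)^{2n}$.*

*(a) If $N(\mathbf U)\le e^{-T}$, then the closed convex hull of the support of $\mathbf U$ contains $\{\overline I\le(1-\eta)T\}$.*

*(b) There is a $\mathbf U$ supported in $\{\underline I\le(1+\eta)T\}$ that has the same mean and covariance matrix as $\mathsf G$ and satisfies $N(\mathbf U)\le e^{-T}$.*

For $n=1$, the shortest admissible interval is thus $[\kappa/T,\,T/\tau]$, up to factors $1+o(1)$ at both ends.

## IV. Proof of Theorem 1

We deduce Theorem 1 from Theorem 2. In this section $\delta$ is small, and constants depend only on $n,\boldsymbol\alpha,\boldsymbol\theta$. Note that $\Lambda<\infty$ and that $\Lambda\to\infty$ as $\delta\to0$.

### A. The Set of Reachable Intensities

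Let $S=\mathsf A\mathbb R_+^n+\boldsymbol\lambda$, which is closed and convex.

**Lemma 1.** *The set $S$ contains $\{\underline I\le\Lambda\}$. Moreover, some $\mathbf u\notin S$ has $\overline I(\mathbf u)\le(1+o(1))\Lambda$.*

*Proof.* Let $\mathsf B=\mathsf A-\mathsf I$. Suppose that $\underline I(\mathbf u)\le\Lambda$, and put $t=\sum_j\tau_ju_j$. For each $i$,
$$\frac{\kappa_i}{u_i}\le\Lambda-t\le\frac{\kappa_i}{\lambda_i+\rho_it}.$$
Hence $u_i\ge\lambda_i+\rho_it\ge\lambda_i+[\mathsf B\mathbf u]_i$. Since $\mathsf A^{-1}=(\mathsf I-\mathsf B^2)^{-1}(\mathsf I-\mathsf B)$,
$$\mathsf A^{-1}(\mathbf u-\boldsymbol\lambda)=\sum_{r\ge0}\mathsf B^{2r}\big(\mathbf u-\boldsymbol\lambda-\mathsf B\mathbf u+\mathsf B\boldsymbol\lambda\big)\ge\mathbf 0 .$$
Thus $\mathbf u\in S$.

For the second claim, let $i$ and $t$ attain $\Lambda$, and let $j$ attain $\rho_i$. If $\rho_i=0$, then $t=0$ and no $j$ is needed. We have $\lambda_i+\rho_it=\max(\lambda_i,\sqrt{\kappa_i\rho_i})\in(0,1]$. Set
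$$u_i=(1-\delta)(\lambda_i+\rho_it),\qquad u_j=1+t/\tau_j,$$
and set the other coordinates to $1$. Then $\overline I(\mathbf u)\le\Lambda/(1-\delta)+C$.

Suppose that $\mathbf u=\mathsf A\mathbf x+\boldsymbol\lambda$ with $\mathbf x\ge\mathbf 0$. Then $x_k\le u_k\le1$ for $k\ne j$, so $x_j\ge u_j-n\delta\ge t/\tau_j$. This gives $u_i\ge\lambda_i+\rho_it$, a contradiction. ∎

### B. Reduction to a Diagonal Estimator

The gap allows any linear estimator, whereas $N$ refers to a diagonal one. The next lemma connects the two.

**Lemma 2.** *Let $\mathbf X\in\mathcal X$, and let $\epsilon=\mathsf{gap}(\mathbf X)$ be sufficiently small. Then the off-diagonal entries of $\mathsf K=\mathrm{Cov}(\mathbf U)$ are $O(\sqrt\epsilon)$. Moreover, $N(\mathbf U)\le C\epsilon$ when $N$ is defined by the product gamma distribution with the same means and variances as $\mathbf U$.*

*Proof.* Let $\mathsf M=\mathrm{diag}(\mathbb E[\mathbf U])$. The best linear estimator of $\mathbf U$ is
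$$\tilde{\boldsymbol\ell}(\mathbf y)=\mathsf H\mathbf y+(\mathsf I-\mathsf H)\mathbb E[\mathbf U],\qquad \mathsf H=\mathsf K(\mathsf K+\mathsf M)^{-1},$$
and $\mathbb E\|\hat{\mathbf u}(\mathbf Y)-\tilde{\boldsymbol\ell}(\mathbf Y)\|^2\le C\epsilon$. Since $\mathbf X\in\mathcal X$, the matrices $\mathsf K,\mathsf M,\mathsf H$ and their inverses are bounded.

We first show that $p(\mathbf y)\ge c$ for $|\mathbf y|\le2$. By the Paley–Zygmund and Markov inequalities, the event $\{U_i\ge\mathbb E[U_i]/2,\ \|\mathbf U\|\le C\}$ has probability at least $c$. Hence $p\ge c$ at $\mathbf 0,\mathbf e_i,2\mathbf e_i$, and $\hat{\mathbf u}=\tilde{\boldsymbol\ell}+O(\sqrt\epsilon)$ at these points. For $j\ne i$, it follows that
$$2\hat u_j(\mathbf e_i)=\hat u_j(\mathbf 0)+\hat u_j(2\mathbf e_i)+O(\sqrt\epsilon)\ge p(\mathbf e_j)-O(\sqrt\epsilon)\ge c .$$
By (1), $p(\mathbf e_i+\mathbf e_j)\ge c$ as well. Thus $\hat{\mathbf u}(\mathbf y)=\tilde{\boldsymbol\ell}(\mathbf y)+O(\sqrt\epsilon)$ whenever $|\mathbf y|\le2$.

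By (1), the product $\hat u_i(\mathbf y)\hat u_j(\mathbf y+\mathbf e_i)$ is symmetric in $i$ and $j$. For $i\ne j$ and $|\mathbf y|\le1$, this gives
$$H_{ji}\tilde\ell_i(\mathbf y)-H_{ij}\tilde\ell_j(\mathbf y)=O(\sqrt\epsilon).$$
Subtracting the case $\mathbf y=\mathbf 0$ from the cases $\mathbf y=\mathbf e_k$ yields $(H_{ji}\mathbf e_i-H_{ij}\mathbf e_j)^T\mathsf H=O(\sqrt\epsilon)$. Since $\mathsf H^{-1}$ is bounded, $H_{ij}=O(\sqrt\epsilon)$.

Therefore $(\mathsf K+\mathsf M)^{-1}=\mathsf M^{-1}(\mathsf I-\mathsf H)$ is diagonal up to $O(\sqrt\epsilon)$, and so is $\mathsf K$. Replacing $\mathsf K$ by its diagonal changes the coefficients of $\tilde{\boldsymbol\ell}$ by $O(\sqrt\epsilon)$ and turns it into the conditional mean of the stated gamma prior. Since $\mathbb E\|\mathbf Y\|^2\le C$, the bound on $N$ follows. ∎

### C. Combining the Bounds

Fix $\eta\in(0,1)$. A change of $O(\delta)$ in $(\boldsymbol\alpha,\boldsymbol\theta)$ multiplies $\underline I$ and $\overline I$ by $1+o(1)$, uniformly in $\mathbf u$.

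Suppose that some $\mathbf X\in\mathcal X$ has $\mathsf{gap}(\mathbf X)\le e^{-(1+\eta)\Lambda}$. The gamma parameters in Lemma 2 are $(\boldsymbol\alpha,\boldsymbol\theta)+O(\delta)$. For small $\delta$, Theorem 2(a) then shows that $S$ contains $\{\overline I\le(1+\eta/2)\Lambda\}$. This contradicts Lemma 1, so $\Delta\ge e^{-(1+\eta)\Lambda}$.

For the other direction, choose a product gamma distribution whose image under $\mathbf u\mapsto\mathsf A^{-1}(\mathbf u-\boldsymbol\lambda)$ has the means and variances prescribed in $\mathcal X$. Its means and variances solve linear systems with matrices $\mathsf I+O(\delta)$, so it exists and has parameters $(\boldsymbol\alpha,\boldsymbol\theta)+O(\delta)$.

Theorem 2(b) provides a $\mathbf U$ with the same mean and covariance, supported in $\{\underline I\le\Lambda\}\subseteq S$, with $N(\mathbf U)\le e^{-(1-\eta)\Lambda}$. The input $\mathbf X=\mathsf A^{-1}(\mathbf U-\boldsymbol\lambda)$ is non-negative and has correlation matrix $\mathsf I+O(\delta)$. Hence $\mathbf X\in\mathcal X$ and $\Delta\le Ce^{-(1-\eta)\Lambda}$. ∎

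## V. Proof of Theorem 2

In this section, constants may depend on $n$, $\eta$ and the compact parameter set. We may assume that $\eta<1/2$. A quantity is called *negligible* if it is $O(e^{-cT})$.

### A. Auxiliary Results

Let $d_H^2(p,q)=\sum_{\mathbf y}(\sqrt{p(\mathbf y)}-\sqrt{q(\mathbf y)})^2$. The next lemma is proved in Appendix A. Its second part is a regret–Hellinger bound of the type used in [9].

**Lemma 3.** *Every $\mathbf U$ satisfies $d_H^2(p,q)\le CN(\mathbf U)$. If $\max_iU_i\le M$ with $M\geq1$, then $N(\mathbf U)\le CM^4d_H^2(p,q)+Ce^{-cM^2}$.*

We work in the coordinates $z_i=\beta_iu_i$, in which $\tau_iu_i=\sigma_iz_i$ and $\kappa_i/u_i=\sigma_ib_i^2/z_i$. Let $a_i=\alpha_i/\beta_i=\tanh\sigma_i$, and define
$$w(d\mathbf z)=\prod_i\frac{z_i^{\theta_i-1}dz_i}{\Gamma(\theta_i)},\qquad \varphi_{\mathbf k}(\mathbf z)=\prod_i\Big(\frac{2^{\theta_i}k_i!}{(\theta_i)_{k_i}}\Big)^{1/2}e^{-z_i}L_{k_i}^{(\theta_i-1)}(2z_i),$$
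where $L_k^{(\theta-1)}$ is the Laguerre polynomial. The $\varphi_{\mathbf k}$, $\mathbf k\in\mathbb Z_+^n$, are orthonormal in $L^2(w)$. We drop the index $i$ when working in one coordinate.

A prior will be written as
$$P(d\mathbf z)=\Big(\prod_ia_i^{\theta_i}\Big)e^{-\mathbf a\cdot\mathbf z}\mu(d\mathbf z),\tag{2}$$
so that $\mathsf G$ corresponds to $\mu=w$. Finally, put
$$D=\eta T,\qquad \bar\sigma=\sum_i\sigma_i,\qquad \mathcal K_T=\{\mathbf k:2\boldsymbol\sigma\cdot\mathbf k\le T\},$$
and let $\mathcal V_T$ be the real span of $\{\varphi_{\mathbf k}:\mathbf k\in\mathcal K_T\}$. The following estimates are proved in Appendix B.

**Lemma 4.**

*(i) Both $\sup|\varphi_{\mathbf k}|$ and $\int|\varphi_{\mathbf k}|dw$ are at most $C(1+|\mathbf k|)^C$.*

*(ii) Let $\mathbf k\in\mathcal K_T$ and $\mathcal F_{\mathbf k}=\{\mathbf z: z_j\ge2k_j+D\text{ for some }j\}$. Then $\sup_{\mathcal F_{\mathbf k}}|\varphi_{\mathbf k}|$ and $\int_{\mathcal F_{\mathbf k}}|\varphi_{\mathbf k}|dw$ are negligible.*

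*(iii) Every $F\in\mathcal V_T$ satisfies $\int F^2dw\le e^{CT^{2/3}}\int_{[1,\infty)^n}F^2dw$.*

The next lemma transfers these functions to the output. Its orthogonality statement is a form of the diagonalization in [7]. The supremum bound, whose exponent is exactly twice that of the $L^2$ norm, lets us avoid any tail assumption on the prior.

**Lemma 5.** *There is a complete orthogonal system $(g_{\mathbf k})$ in $L^2(q)$ with*
$$c\,e^{\boldsymbol\sigma\cdot\mathbf k}\le\|g_{\mathbf k}\|_{L^2(q)}\le Ce^{\boldsymbol\sigma\cdot\mathbf k},\qquad \sup|g_{\mathbf k}|\le C(1+|\mathbf k|)^Ce^{2\boldsymbol\sigma\cdot\mathbf k},$$
*such that every finite measure (2), with Poisson mixture $p$, satisfies*
$$\sum_{\mathbf y}g_{\mathbf k}(\mathbf y)\big(p(\mathbf y)-q(\mathbf y)\big)=\int\varphi_{\mathbf k}\,d(\mu-w).\tag{3}$$

*Proof.* By taking products, it suffices to treat $n=1$. The Laguerre generating function [10, (5.1.9)] reads
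$$\sum_k e^{-z}L_k^{(\theta-1)}(2z)\zeta^k=(1-\zeta)^{-\theta}\exp\Big(-z\frac{1+\zeta}{1-\zeta}\Big),\qquad|\zeta|<1.\tag{4}$$
Using $\alpha=\sinh^2\sigma$ and $\beta=\sinh\sigma\cosh\sigma$, define
$$\psi(\zeta)=1+\alpha-\beta\frac{1+\zeta}{1-\zeta}=\cosh\sigma\,\frac{e^{-\sigma}-e^{\sigma}\zeta}{1-\zeta},\qquad \sum_k\tilde g_k(y)\zeta^k=(1-\zeta)^{-\theta}\psi(\zeta)^y .$$

The real Möbius map $\psi$ sends $e^{-2\sigma}$ to $0$ and $-e^{-2\sigma}$ to $1$. It therefore maps the disk $|\zeta|\le e^{-2\sigma}$ onto the disk with diameter $[0,1]$. In particular $|\psi|\le1$ there, and Cauchy's estimate gives
$$|\tilde g_k(y)|\le(1-e^{-2\sigma})^{-\theta}e^{2\sigma k}.$$
This bound justifies the interchanges of sums below for $|\zeta|,|\zeta'|<e^{-2\sigma}$.

Since $\mathbb E[\psi^Y|U=z/\beta]=e^{-z(1-\psi)/\beta}$, comparison with (4) gives
$$\mathbb E[\tilde g_k(Y)|U=z/\beta]=e^{az}e^{-z}L_k^{(\theta-1)}(2z).$$
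Thus $g_k=a^{-\theta}(2^\theta k!/(\theta)_k)^{1/2}\tilde g_k$ satisfies (3) and the supremum bound.

Next, $\sum_yq(y)x^y=((1-h)/(1-hx))^\theta$. Since $h\cosh^2\sigma=1$,
$$1-h\psi(\zeta)\psi(\zeta')=\frac{(1-e^{-2\sigma})(1-e^{2\sigma}\zeta\zeta')}{(1-\zeta)(1-\zeta')}.$$
Consequently,
$$\sum_{k,k'}\langle\tilde g_k,\tilde g_{k'}\rangle_q\,\zeta^k\zeta'^{k'}=\Big(\frac{1-h}{1-e^{-2\sigma}}\Big)^\theta(1-e^{2\sigma}\zeta\zeta')^{-\theta}.$$
Hence the $g_k$ are orthogonal, and $\|g_k\|_{L^2(q)}$ is a constant multiple of $e^{\sigma k}$.

Finally, let $f\in L^2(q)$ be orthogonal to every $g_k$. The function $\sum_yq(y)f(y)x^y$ is analytic for $|x|<1$ and vanishes on the open disk with diameter $[0,1]$. Hence $f=0$. ∎

We also need two classical facts about Gauss quadrature. First, the $m$-point Gauss rule of a weight has positive coefficients and is exact up to degree $2m-1$. Its extreme nodes are the minimum and maximum of $\int zQ^2/\int Q^2$ over non-zero polynomials $Q$ of degree less than $m$, with integrals taken against the weight.

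Second, the nodes for $e^{-z}w$ are the zeros of $L_m^{(\theta-1)}$. The smallest and largest of them satisfy [10, Thm. 8.1.3 and Secs. 6.31–6.32]
$$\xi_m^-=(1+o(1))\frac{b^2}{4m},\qquad \xi_m^+=(1+o(1))\,4m.\tag{5}$$
The zeros increase with $\theta$ by Markov's theorem [10, Thm. 6.12.1], and $b$ is continuous in $\theta$. Hence (5) is uniform for $\theta$ in compact sets.

### B. Proof of Part (a)

Suppose that $N(\mathbf U)\le e^{-T}$. Write
$$p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2 .$$
For $\mathbf k\in\mathcal K_{(1-\eta)T}$, Lemmas 3 and 5 and the Cauchy–Schwarz inequality give
$$\Big|\int\varphi_{\mathbf k}\,d(\mu-w)\Big|\le T^C\big(e^{\boldsymbol\sigma\cdot\mathbf k-T/2}+e^{2\boldsymbol\sigma\cdot\mathbf k-T}\big)\le 2T^Ce^{-\eta T/2}.\tag{6}$$
Thus $\mu$ is an approximate cubature formula for $w$. We test it against squared Lagrange polynomials, as in the classical Chebyshev–Markov–Stieltjes theory [10, Secs. 3.4–3.41].

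Let $\mathcal C$ be the closed convex hull of the support of $\mu$. Take positive integers $m_i$ with $4\boldsymbol\sigma\cdot\mathbf m\le(1-\eta)T$. In each coordinate, choose a node $\xi_i$ of the $m_i$-point Gauss rule for $e^{-z}w$. Let $\omega_i$ be its coefficient and $E_i$ its Lagrange polynomial, and put
$$R(\mathbf z)=\prod_i\omega_i^{-1}E_i(z_i)^2e^{-z_i}\ge0 .$$

For $\Phi\in\{1,z_1,\dots,z_n\}$, the polynomial factor of $\Phi R$ has degree at most $2m_i-1$ in $z_i$. Therefore $\Phi R\in\mathcal V_{(1-\eta)T}$ and
$$\int|\Phi R|\,dw=\int\Phi R\,dw=\Phi(\boldsymbol\xi)\le CT .$$
By Lemma 4(i), the coefficients $\int\Phi R\varphi_{\mathbf k}dw$ of $\Phi R$ are at most $T^C$ in absolute value. Hence (6) shows that $\int\Phi R\,d\mu-\Phi(\boldsymbol\xi)$ is negligible. The barycenter of the positive measure $R\mu$ is thus at negligible distance from $\boldsymbol\xi$, and it belongs to $\mathcal C$. In particular, every vertex of the box $\prod_i[\xi_{m_i}^-,\xi_{m_i}^+]$ is at negligible distance from $\mathcal C$.

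Now let $\mathbf z$ satisfy $\sum_i\sigma_i(z_i+b_i^2/z_i)\le(1-3\eta)T$, and choose
$$m_i=\Big\lceil\frac14\Big(z_i+\frac{b_i^2}{z_i}+\frac{\eta T}{n\sigma_i}\Big)\Big\rceil .$$
For large $T$ we have $4\boldsymbol\sigma\cdot\mathbf m\le(1-\eta)T$ and $cT\le m_i\le CT$. Also, $z_i$ and $b_i^2/z_i$ are both at most $(1-c)4m_i$. By (5), the box contains the ball of radius $c/T$ about $\mathbf z$.

If $\mathbf z\notin\mathcal C$, there is a unit vector $\mathbf v$ with $\mathbf v\cdot\mathbf z'\le\mathbf v\cdot\mathbf z$ for all $\mathbf z'\in\mathcal C$. Some vertex of the box has $\mathbf v\cdot\boldsymbol\xi\ge\mathbf v\cdot\mathbf z+c/T$, so its distance from $\mathcal C$ is not negligible. This contradiction proves (a) with $3\eta$ in place of $\eta$, which suffices. ∎

### C. A Positive Cubature Formula

A product Gauss rule does not suffice for (b). It has nodes that are extremely small in one coordinate and extremely large in another, and crosstalk forbids such points. We therefore lower the order of the rule in each coordinate wherever the other coordinates are large.

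**Lemma 6.** *For large $T$ there is a positive measure $\mu$ of mass at most $T^C$ such that*
$$\int\varphi_{\mathbf k}\,d\mu=\int\varphi_{\mathbf k}\,dw\qquad\text{for all }\mathbf k\in\mathcal K_T,$$
*and every point of its support satisfies*
$$\boldsymbol\sigma\cdot\mathbf z+\max_i\frac{\sigma_ib_i^2}{z_i}\le(1+C_0\eta)T.\tag{7}$$
*The constant $C_0$ does not depend on $\eta$.*

*Proof.* **Step 1: Scalar rules.** In one coordinate, let $w'$ be the restriction of $w$ to $[1,\infty)$. Let $(x_r,\omega_r)_{r\le m}$ be the Gauss rule for $e^{-(1+\eta)z}(w-\eta w')$, and put
$$\nu_m=\eta w'+\sum_r\omega_re^{(1+\eta)x_r}\delta_{x_r},$$
where $\delta_x$ is the unit mass at $x$. For every polynomial $Q$ of degree less than $2m$,
$$\int Q(z)e^{-(1+\eta)z}d\nu_m=\int Q(z)e^{-(1+\eta)z}dw.\tag{8}$$
Since $(1-\eta)w\le w-\eta w'\le w$, the variational description of the extreme nodes gives
$$\frac{1-\eta}{1+\eta}\,\xi_m^-\le x_r\le\frac{\xi_m^+}{1-\eta^2}\le Cm.\tag{9}$$

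The function $e^{(1+\eta-1/m)z}$ has a positive $2m$-th derivative, so it lies above its Hermite interpolant at the nodes. The Gauss rule therefore underestimates its integral:
$$\sum_r\omega_re^{(1+\eta-1/m)x_r}\le\int e^{-z/m}dw=m^\theta .$$
By (9), the discrete part of $\nu_m$ has mass at most $Cm^\theta$.

**Step 2: Gluing.** The Poisson probabilities
$$\pi_{\mathbf l}(\mathbf z)=\prod_ie^{-\eta z_i}\frac{(\eta z_i)^{l_i}}{l_i!},\qquad\mathbf l\in\mathbb Z_+^n,$$
form a partition of unity. In one coordinate, the inequality $e^{-x}x^l/l!\le e^{-(\sqrt x-\sqrt l)^2}$ gives
$$\pi_l(z)\le e^{-c|z-l/\eta|}\quad\text{if }|z-l/\eta|\ge D\text{ and }\min(z,l/\eta)\le CT.\tag{10}$$
Define
$$\mathcal L=\{\mathbf l:\boldsymbol\sigma\cdot\mathbf l/\eta\le T+2\bar\sigma D\},\qquad B_{\mathbf l}=\{\mathbf z\geq\mathbf 0:|z_i-l_i/\eta|\le D\text{ for all }i\}.$$
For $\mathbf l\in\mathcal L$, let $m_i=m_i(\mathbf l)$ be the smallest integer with
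$$4\sigma_im_i\ge T+(3+4\bar\sigma)D-\sum_{j\ne i}\sigma_jl_j/\eta.\tag{11}$$
Then $cT\le m_i\le CT$. Let $\nu^{\mathbf l}$ be the product of the scalar measures $\nu_{m_i}$, and put
$$\mu_0=\sum_{\mathbf l\in\mathcal L}1_{B_{\mathbf l}}\,\pi_{\mathbf l}\,\nu^{\mathbf l}.$$
This measure is positive and has mass at most $T^C$.

We check (7) for a point $\mathbf z\in B_{\mathbf l}$ in the support of $\nu^{\mathbf l}$. We always have $\boldsymbol\sigma\cdot\mathbf z\le T+3\bar\sigma D$, which settles the indices $i$ with $z_i\ge1$. If $z_i<1$, then $z_i$ is a Gauss node. By (5), (9) and (11),
$$\frac{\sigma_ib_i^2}{z_i}\le(1+o(1))\frac{1+\eta}{1-\eta}\,4\sigma_im_i\le T-\sum_{j\ne i}\sigma_jl_j/\eta+C_1\eta T,$$
with $C_1$ independent of $\eta$. In this case also $\boldsymbol\sigma\cdot\mathbf z\le\sigma_i+\sum_{j\ne i}\sigma_jl_j/\eta+\bar\sigma D$. Adding the two bounds gives (7).

**Step 3: Approximate exactness.** We claim that, for $\mathbf k\in\mathcal K_T$ and $\mathbf l\in\mathcal L$,
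$$\int_{B_{\mathbf l}}\varphi_{\mathbf k}\pi_{\mathbf l}\,d(\nu^{\mathbf l}-w)\quad\text{is negligible.}\tag{12}$$
If $l_j/\eta>2k_j+2D$ for some $j$, then $B_{\mathbf l}\subseteq\mathcal F_{\mathbf k}$, and (12) follows from Lemma 4(ii).

Otherwise, for each $i$,
$$2\sigma_ik_i\le T-\sum_{j\ne i}2\sigma_jk_j\le T+2\bar\sigma D-\sum_{j\ne i}\sigma_jl_j/\eta .$$
Moreover, $2\sigma_il_i\le2\eta(T+2\bar\sigma D)\le(2+2\bar\sigma)D$. Comparison with (11) gives $k_i+l_i<2m_i$. The $i$-th factor of $\varphi_{\mathbf k}\pi_{\mathbf l}$ is $e^{-(1+\eta)z_i}$ times a polynomial of degree $k_i+l_i$. By (8), the integral of $\varphi_{\mathbf k}\pi_{\mathbf l}$ against $\nu^{\mathbf l}-w$ over the whole orthant is zero. The integral outside $B_{\mathbf l}$ is negligible by (10), Lemma 4(i) and the mass bound of Step 1. This proves (12).

Let
$$\chi=\sum_{\mathbf l\in\mathcal L}1_{B_{\mathbf l}}\pi_{\mathbf l}\in[0,1],\qquad \Omega=\{\mathbf z\geq\mathbf 0:\boldsymbol\sigma\cdot\mathbf z\le T+\bar\sigma D\}.$$
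For $\mathbf z\in\Omega$, every $\mathbf l$ with $\mathbf z\in B_{\mathbf l}$ belongs to $\mathcal L$. By (10), $1-\chi$ is therefore negligible on $\Omega$. The complement of $\Omega$ lies in $\mathcal F_{\mathbf k}$ for every $\mathbf k\in\mathcal K_T$. Hence $\int\varphi_{\mathbf k}(1-\chi)dw$ is negligible. Summing (12) over $\mathbf l$, we conclude that
$$\int\varphi_{\mathbf k}\,d(w-\mu_0)\quad\text{is negligible for all }\mathbf k\in\mathcal K_T.\tag{13}$$

**Step 4: Exactness.** We remove the error (13) by a least-squares correction, a standard device in positive cubature (see, e.g., [11]). The term $\eta w'$ in $\nu_m$ was included to make this correction stable.

On $\Omega\cap[1,\infty)^n$ we have $\mu_0\ge\eta^n\chi w\ge\frac12\eta^nw$. For $F\in\mathcal V_T$, Lemma 4(ii) shows that $\int_{\Omega^c}F^2dw$ is a negligible multiple of $\int F^2dw$. Lemma 4(iii) then gives
$$\int F^2d\mu_0\ge e^{-CT^{2/3}}\int F^2dw .$$
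Thus the Gram matrix of $(\varphi_{\mathbf k})_{\mathbf k\in\mathcal K_T}$ in $L^2(\mu_0)$ has an inverse of norm at most $e^{CT^{2/3}}$. Let $F_0\in\mathcal V_T$ solve
$$\int F_0\varphi_{\mathbf k}\,d\mu_0=\int\varphi_{\mathbf k}\,d(w-\mu_0),\qquad\mathbf k\in\mathcal K_T .$$
By (13) and Lemma 4(i), $\sup|F_0|\le T^Ce^{CT^{2/3}-cT}\le1$ for large $T$. The measure $\mu=(1+F_0)\mu_0$ has the required properties. ∎

### D. Proof of Part (b)

Take $\mu$ from Lemma 6. Let $P_1$ be the finite measure given by (2), and let $p_1$ be its Poisson mixture. Since $P_1$ has bounded support, $p_1/q\in L^2(q)$. Parseval's identity, with Lemma 5 and Lemma 4(i), gives
$$\varepsilon^2:=\sum_{\mathbf y}\frac{(p_1-q)^2}{q}\le C\sum_{\mathbf k\notin\mathcal K_T}e^{-2\boldsymbol\sigma\cdot\mathbf k}\Big(\int\varphi_{\mathbf k}\,d(\mu-w)\Big)^2\le T^Ce^{-T}.$$

It remains to correct the mass and the first two moments. Moments of the intensity are factorial moments of the output. By the Cauchy–Schwarz inequality, the moments of $P_1$ of orders zero to four differ from those of $\mathsf G$ by $O(\varepsilon)$. In particular, the Gram matrix in $L^2(P_1)$ of the monomials of degree at most two has a bounded inverse. Hence there is a quadratic polynomial $Q$, with coefficients $O(\varepsilon)$, such that $P=(1+Q)P_1$ has the same moments as $\mathsf G$ of orders zero, one and two.

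On the support of $P_1$ we have $|Q|\le CT^2\varepsilon<1$. Thus $P$ is a probability measure, and its mixture $p$ satisfies $|p-p_1|\le CT^2\varepsilon\,p_1$. It follows that
$$d_H(p,q)\le d_H(p,p_1)+d_H(p_1,q)\le CT^2\varepsilon .$$
Lemma 3 with $M=CT$ now gives $N(\mathbf U)\le T^Ce^{-T}\le e^{-(1-\eta)T}$. By (7), the support lies in $\{\underline I\le(1+C_0\eta)T\}$. Since $\eta$ is arbitrary and $C_0$ does not depend on it, this proves (b). ∎

## VI. Concluding Remarks

### A. Gamma inputs and uncorrelated inputs

Natural inputs are far from attaining Theorem 1. For $n=1$ and $X\sim\mathsf{Gam}(\alpha,\theta)$, expanding (1) in $\lambda$ gives
$$\hat u(0)-2\hat u(1)+\hat u(2)=\frac{2\lambda}{\theta(\theta+1)}+O(\lambda^2).$$
The gap of the gamma input is therefore at least $c\lambda^2$.

Similarly, if $\mathbf X\in\mathcal X$ has uncorrelated entries, then $K_{ij}\ge A_{ij}\mathrm{Var}(X_j)$. By Lemma 2, its gap is at least $c\max_{i\ne j}A_{ij}^2$. The input must be slightly correlated to reach an exponentially small gap.

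Some restriction on the correlation is nevertheless needed. Let $\boldsymbol\lambda=\mathbf 0$ and $X_i=V/\alpha_i$ for a single $V\sim\mathsf{Gam}(1,\theta)$. Then the gap is zero for every $\mathsf A$.

### B. Peak constraints

Suppose that the input must also satisfy $X_j\le M_j$, where $\min_jM_j\to\infty$. Theorem 1 then holds with $\Lambda$ replaced by $\min(\Lambda,\min_j\tau_jM_j)$.

Only Lemma 1 needs to be checked. Its first claim persists because $x_j\le u_j\le\underline I(\mathbf u)/\tau_j$. For the second, the point with $u_j=M_j+1$ and all other coordinates equal to $1$ is unreachable for small $\delta$, and it has $\overline I=\tau_jM_j+O(1)$.

### C. Rectangular matrices and other convex constraints

Let $S\subseteq\mathbb R^n_+$ be any closed convex set, such as the set of intensities reachable with a rectangular matrix. Let $N^*(S)$ be the infimum of $N(\mathbf U)$ over priors supported in $S$. As $\inf_{S^c}\underline I\to\infty$, Theorem 2 gives
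$$(1-o(1))\inf_{S^c}\underline I\le\log\frac1{N^*(S)}\le(1+o(1))\inf_{S^c}\overline I .$$
Since $\overline I\le n\underline I$, this determines the exponent within a factor $n$ for every convex constraint.

Neither bound is exact for all $S$. Take $n=2$, $\alpha_1=\alpha_2$, $\theta_1=\theta_2=1$ and $S=\{\mathbf u\ge\mathbf 0:u_1+u_2\ge\lambda\}$. For $V=U_1+U_2$, let $N(V)$ refer to the scalar channel with shape $2$. Jensen's inequality gives $N(V)\le2N(\mathbf U)$. Conversely, if $V$ is split in an independent uniform proportion, then
$$\mathbb E[U_i|\mathbf Y]=\mathbb E[V|Y_1+Y_2]\,\frac{Y_i+1}{Y_1+Y_2+2},$$
so $N(\mathbf U)\le N(V)$.

The exponent is thus that of the scalar problem. In units of $\sigma/(\beta\lambda)$, it is the square of the first zero of $J_1$, about $14.68$. The two bounds above are about $11.57$ and $23.13$. We leave the exact constant for general convex sets open.

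### D. Relation to an earlier stability bound

Theorem 2 of [4] asserts that the characteristic functions satisfy $|\phi_{\mathbf U}(\mathbf t)-\phi_{\mathsf G}(\mathbf t)|\le C\|\mathbf t\|\sqrt{N(\mathbf U)}$. Let $n=1$ and $U\ge\lambda$, and take a non-zero smooth $f\ge0$ supported in $(0,1)$. For small $\lambda$, Fourier inversion of $f(u/\lambda)$ would give $c\lambda^\theta\le C\sqrt{N(U)}/\lambda$. Hence $N(U)\ge c\lambda^{2\theta+2}$, which contradicts our Theorem 2(b).

The difficulty in [4] is the passage from Laplace transforms to characteristic functions. Since $\mathbb E[e^{\mathrm itY}|U]=e^{U(e^{\mathrm it}-1)}$, that argument controls the transform of the prior on a circle rather than on the imaginary axis. This does not affect the characterization of exact linearity in [4].

## Appendix A: Proof of Lemma 3

Let $f=\sqrt{p/q}$, $d=\sqrt p-\sqrt q$ and $\nabla_if(\mathbf y)=f(\mathbf y+\mathbf e_i)-f(\mathbf y)$. Apply (1) to both $p$ and $q$. When $p(\mathbf y)>0$, this gives
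$$\sqrt{p}\big(\sqrt{\hat u_i}-\sqrt{\ell_i}\big)=\sqrt{\ell_iq}\;\nabla_if=\sqrt{y_i+1}\,d(\mathbf y+\mathbf e_i)-\sqrt{\ell_i}\,d(\mathbf y),\tag{14}$$
where omitted arguments equal $\mathbf y$. If $p(\mathbf y)=0$, then $p(\mathbf y+\mathbf e_i)=0$ and $\nabla_if(\mathbf y)=0$. Since $(\sqrt{\hat u_i}+\sqrt{\ell_i})^2\ge\ell_i\ge h_i\theta_i$, we obtain
$$N(\mathbf U)\ge c\sum_i\mathbb E_q[(\nabla_if)^2].$$

We next verify a Poincaré inequality for $q$. In one coordinate, let $r=h^{-1/2}$. Since $q(y+1)/q(y)\to h$, we have $\sum_{y>x}q(y)r^{y-x}\le Cq(x)$. For any function $v$, the Cauchy–Schwarz inequality gives
$$\mathrm{Var}_q(v)\le\sum_yq(y)(v(y)-v(0))^2\le C\sum_yq(y)\sum_{x<y}r^{y-x}(\nabla v(x))^2\le C\,\mathbb E_q[(\nabla v)^2].$$
By the Efron–Stein inequality, this extends to the product $q$, so $\mathrm{Var}_q(f)\le CN(\mathbf U)$. Since $\mathbb E_q[f^2]=1$ and $0\le\mathbb E_q[f]\le1$,
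$$d_H^2(p,q)=2(1-\mathbb E_q[f])\le2\,\mathrm{Var}_q(f).$$
This proves the first claim.

If $\max_iU_i\le M$, then $\hat u_i\le M$, and the last expression in (14) gives
$$N(\mathbf U)\le C\sum_{\mathbf y}(M+|\mathbf y|)^2d(\mathbf y)^2 .$$
The terms with $|\mathbf y|\le M^2$ contribute at most $CM^4d_H^2(p,q)$. For the others, use $d^2\le p+q$. The distribution $q$ has geometric tails and $\mathbb E_p[e^{|\mathbf Y|}]\le e^{2nM}$, so these terms contribute at most $Ce^{-cM^2}$. ∎

## Appendix B: Proof of Lemma 4

On the circle $|\zeta|=e^{-2s}$ we have $\mathrm{Re}\frac{1+\zeta}{1-\zeta}\ge\tanh s$. In one coordinate, Cauchy's estimate applied to (4) gives
$$|\varphi_k(z)|\le C(k+1)^{1/2}s^{-\theta}e^{2ks-z\tanh s},\qquad0<s\le1.$$
The choice $s=1/(k+1)$ proves (i).

For (ii), let $k\le CT$ and $z\ge2k+\eta T$. Then
$$2ks-z\tanh s\le CTs^3-(z-2k)\tanh s\le-\tfrac12(z-2k)\tanh s$$
for a sufficiently small fixed $s$. Use this bound in a coordinate $j$ with $z_j\ge 2k_j+D$, and use (i) in the others.

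For (iii), let $Q$ be a real polynomial of degree $m\le CT$, and let $r=T^{2/3}$. Chebyshev's bound on the growth of a polynomial outside an interval, followed by expansion in Legendre polynomials, gives
$$\sup_{[0,1]}Q^2\le e^{4m/\sqrt r}\sup_{[1,1+r]}Q^2\le e^{4m/\sqrt r}\,\frac{(m+1)^2}{r}\int_1^{1+r}Q^2dz .$$
The density of $e^{-2z}w$ is at least $e^{-Cr}$ on $[1,1+r]$. Hence
$$\int_0^\infty Q^2e^{-2z}dw\le e^{CT^{2/3}}\int_1^\infty Q^2e^{-2z}dw .$$
Applying this inequality to one variable at a time proves (iii). ∎
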